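\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\clmn}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tad}{T_{\mathrm{ad}}}
\newcommand{\Tfix}{T_{\mathrm{fix}}}
\newcommand{\Tiid}{T_{\mathrm{iid}}}

\begin{document}

\title[Optimally Ordered Kaczmarz Iterations]{Optimally Ordered Kaczmarz Iterations Pay for the Condition Number Only Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Row-action and column-action linear solvers are adapted to a system through the order in which they visit its rows or columns. The standard guarantees for cyclic, random and greedy orders multiply a measure of conditioning by $\log(1/\eps)$. In this work, we show that on typical systems the best order turns this product into a sum. For an $n\times n$ Gaussian matrix, every order needs $\Omega(n^3)$ projections to halve the worst initial error, and independent sampling needs $\Omega(n^3\log(1/\eps))$ to reach accuracy $\eps$. We construct one list of $O(n^3+n^2\log(1/\eps))$ row indices along which the unmodified Kaczmarz method reaches accuracy $\eps$ for every right-hand side. If the list may depend on the error, then $O(n^3+n\log(1/\eps))$ indices suffice, which is optimal up to a factor $\log n$ in the second term. Analogous upper bounds hold for every matrix whose consecutive singular values have bounded ratios, once it is accessed through a fixed set of Gaussian sketches of size proportional to its rank. The orders are computed from a singular value decomposition, so they mark the limits of this class of solvers and are not faster algorithms.
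\end{abstract}

\maketitle

\section{Introduction}
\label{section-introduction}

Row-action and column-action solvers, such as the Kaczmarz method and coordinate descent, treat a linear system by a sequence of cheap orthogonal projections. Their main design freedom is the order of these projections, and a large literature is devoted to using it well. It covers cyclic orders \cite{oswald2015,yu2026}, independent sampling \cite{strohmer2009,leventhal2010}, optimized sampling probabilities \cite{dai2014}, and greedy or otherwise adaptive rules \cite{nutini2016,gower2021}. Patel, Jahangoshahi and Maldonado \cite{patel2021,patel2022} gathered such solvers into one class, in which the next direction may be any function of the system and the past, so that a solver can be tailored to its problem. They studied how slow a member of this class can be. The value of tailoring depends on the opposite question: how fast is the best member?

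Existing guarantees suggest a discouraging answer. Randomized Kaczmarz reduces the error by a factor $\eps$ in $O(\norm{A}_F^2\norm{A^+}_2^2\log(1/\eps))$ steps \cite{strohmer2009}. The linear rates for the other orders, including the recent tight analysis of the cyclic order \cite{yu2026}, also charge for conditioning at every digit. There is a reason to suspect that this is unavoidable. The error drifts toward the smallest singular directions \cite{steinerberger2021}, where all residuals are small and no choice of row seems to help. Accordingly, accelerated methods change the step itself \cite{lee2013}. In the language of switched systems, the best achievable rates are the joint spectral subradius and the stabilization radius of the projections, which are intractable for general families of matrices \cite{jungers2017}. We know of no earlier result that frees either from the smallest singular value on a typical ill-conditioned system.

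We show that the suspicion is wrong. To illustrate, consider the Kaczmarz method on an $n\times n$ matrix with independent standard normal entries. Table \ref{table-gaussian} summarizes Theorem \ref{theorem-gaussian}. Halving the error takes order $n^3$ projections, however they are chosen. Yet a fixed list of $O(n^3)$ rows reduces every error by the factor $e^{-n}$, for which independent sampling needs order $n^4$. A list of the same length chosen for the error at hand reduces it by $e^{-n^2}$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Order of the rows & Lower bound & Upper bound\\
\hline
Best independent sampling & $n^3\log(1/\eps)$ & $n^3\log(1/\eps)$\\
Best fixed list & $n^3$ & $n^3+n^2\log(1/\eps)$\\
Best adaptive list & $n^3+n\log(1/\eps)/\log n$ & $n^3+n\log(1/\eps)$\\
\hline
\end{tabular}
\medskip
\caption{Projections needed for relative error $\eps$ on an $n\times n$ Gaussian system, up to constants.}
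\label{table-gaussian}
\end{table}

These upper bounds come from a deterministic result, Theorem \ref{theorem-main}. It requires that the spectrum have no large multiplicative gaps and that the slow left singular vectors be well mixed. Random sketching supplies the mixing for any matrix. Thus, if $A$ has rank $d$ and its consecutive singular values have bounded ratios, then a fixed set of $O(d)$ Gaussian sketch vectors admits an adaptive order of length
\[
O\big(\norm{A}_F^2\norm{A^+}_2^2+d\log(1/\eps)\big).
\]
Some mixing is needed: for Gauss--Seidel on the one-dimensional Laplacian, we show that no order avoids the product.

The proof moves the error up the spectrum. Visiting the rows with unequal frequencies can lower one chosen eigenvalue, so that a small seed along its eigenvector outlives the rest of the error. When the frequencies are restored, the error finds itself in a faster mode. This idea is borrowed from the counterexamples to unique continuation of Pli\'s \cite{plis1963} and Miller \cite{miller1974}; see \cite{krymskii2025,rowan2025} for recent constructions in that line. There, one designs the coefficients of an equation for one solution. Here, the matrix is given and each step is a full projection, whose fluctuations refill the slow modes. The main work is to cancel these fluctuations, and to plant the seed, by the choice of rows alone, and then to serve all initial errors with one list.

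Our orders are explicit, but computing them uses a singular value decomposition, and the adaptive one also uses the error. They do not compete with a direct solver. They show what ordering can achieve, and hence what no lower bound for this class can rule out.

The paper proceeds as follows. In \S\ref{section-method}, we define the solvers and their optimal complexities. In \S\ref{section-notation}, we fix notation. In \S\ref{section-convergence}, we prove the deterministic theorem. In \S\ref{section-applications}, we apply it and prove the lower bounds. In \S\ref{section-conclusion}, we conclude.

\section{The Generic Ordered Method}
\label{section-method}

We use the formulation of \cite{patel2021}, but none of its convergence theorems. Fix a system $Ax=b$ of rank $d\ge2$ and sketch vectors $w_1,\dots,w_m$. A prime denotes transposition, and $\norm{\cdot}$ is the Euclidean or spectral norm. The row-action and column-action steps with index $i$ are, respectively,
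\begin{equation}\label{equation-steps}
x\leftarrow x+\frac{A'w_iw_i'(b-Ax)}{\norm{A'w_i}^2}
\qquad\text{and}\qquad
x\leftarrow x+\frac{w_iw_i'A'(b-Ax)}{\norm{Aw_i}^2}.
\end{equation}
Standard basis vectors give the Kaczmarz method and coordinate descent. For row-action steps, assume that the system is consistent, let $x^*$ be the solution nearest the starting point, and put $y=x-x^*$ and $a_i=A'w_i$. For column-action steps, let $x^*$ be a least squares solution, and put $y=A(x-x^*)$ and $a_i=Aw_i$. In either case, the error $y$ stays in a space that we identify with $\R^d$, and \eqref{equation-steps} becomes
\begin{equation}
y\leftarrow P_iy,\qquad P_i=I-\frac{a_ia_i'}{\norm{a_i}^2},
\end{equation}
with $P_i=I$ if $a_i=0$. Let $M\in\R^{m\times d}$ have rows $a_i'$, and assume that it has rank $d$. Gauss--Seidel on a positive definite matrix $MM'$, with the error in the energy norm, is the same recursion.

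A \emph{schedule} is a list $(i_1,\dots,i_k)$, and its \emph{product} is $Y=P_{i_k}\cdots P_{i_1}$.

\begin{definition}[Optimal Complexities]
Let $\eps\in(0,1/2]$.
\begin{enumerate}
\item $\Tad(\eps)$ is the least $k$ such that every $y$ has a schedule of length at most $k$ with $\norm{Yy}\le\eps\norm{y}$.
\item $\Tfix(\eps)$ is the least length of a schedule with $\norm{Y}\le\eps$.
\item $\Tiid(\eps)$ is the least $k$ such that, for some distribution on the indices, $k$ independent draws give $\E\norm{Yy}^2\le\eps^2\norm{y}^2$ for all $y$.
\end{enumerate}
\end{definition}

Thus, $\Tad$ is the complexity of the best adaptive solver with these sketch vectors, while a schedule attaining $\Tfix$ serves every right-hand side and every starting point. Clearly, $\Tad\le\Tfix$.

\section{Notation}
\label{section-notation}

Let $H=M'M$ have eigenvalues $0<\lambda_1\le\dots\le\lambda_d$ and trace $F=\norm{M}_F^2$. For $s\in\{-1,0,1\}$, let $|y|_s=(y'H^sy)^{1/2}$. Then
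\[
|y|_1=\norm{My},\quad |y|_{-1}=\norm{MH^{-1}y},\quad |M'x|_{-1}\le\norm{x},\quad |y|_0^2\le|y|_{-1}|y|_1.
\]
Let $f_1,\dots,f_d$ be orthogonal eigenvectors of $H$, normalized by $|f_j|_{-1}=1$, so that $\norm{f_j}^2=\lambda_j$. Let $E[s,t]$ be the span of those $f_j$ with $\lambda_j\in[s,t]$. Given $\alpha>0$ and a level $\Lambda>0$, define the norms
\begin{equation}
N_\alpha(y)=\big(|y|_{-1}^2+\alpha|y|_0^2\big)^{1/2},\qquad N=N_{20/\Lambda}.
\end{equation}
The entrywise product of vectors is $c\circ r$, and $x_Z$ is the restriction of $x$ to an index set $Z$. Finally, $\xi$ and $\zeta$ denote independent standard normal variables.

\section{Convergence of the Optimally Ordered Method}
\label{section-convergence}

Under randomized Kaczmarz, the mean error follows the \emph{flow} $z\mapsto(I-hH)z$ for a suitable $h$. We first show that a good choice of rows makes the actual error follow this flow, and even pulls it toward a nearby trajectory. This needs the following property.

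\begin{definition}[Regular]
For $\beta\in(0,1]$, the matrix $M$ is $(\beta,\Lambda)$-regular if
\begin{equation}\label{equation-leverage}
\Lambda|a_i|_{-1}^2\le|a_i|_0^2\quad\text{for all } i,
\end{equation}
and if, for all $g,v\in ME[0,\Lambda]$ with $v\ne0$ and all $r\in\R^m$,
\begin{equation}\label{equation-overlap}
r'v\ge\tfrac12\norm{r}\norm{v}\quad\Longrightarrow\quad\sum_i|r_ig_i|\ge\beta\norm{r}\norm{g}.
\end{equation}
\end{definition}

Summing \eqref{equation-leverage} gives $d\Lambda\le F$, so $\Lambda\le\lambda_d\le F$. The next lemma is the inequality on which everything rests.

\begin{lemma}\label{lemma-step}
Let $M$ be $(\beta,\Lambda)$-regular, $0<h\le1/(10F)$ and $20/\Lambda\le\alpha\le\bar\alpha\le\alpha+2h$. Suppose that $z\in E[0,\Lambda]$, $\varrho\ge N_\alpha(y-z)$ and $\beta\varrho\ge200\alpha|z|_1$. Then some $\bar y\in\{y,P_1y,\dots,P_my\}$ satisfies
\begin{equation}\label{equation-step}
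N_{\bar\alpha}\big(\bar y-(I-hH)z\big)^2\le\varrho^2-\tfrac1{20}h\alpha|z|_1^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $e=y-z$, $\bar e=(I-hH)e$, $r=My$ and $v=Mz$, so that $\norm{v}=|z|_1$ and $\norm{r-v}=|e|_1\ge|\bar e|_1$. Since $\Lambda\le F$, we have $h\le\alpha/200$, $\bar\alpha\le1.01\alpha$ and $\bar\alpha+1/\Lambda\le1.1\alpha$. For $x\in[0,1/10]$, we have $(1-x)^2(1+2x)\le1$ and $(1-x)^2\le1-1.9x$. Taking $x=h\lambda_j$ gives
\begin{equation}\label{equation-dissipation}
X^2:=N_{\bar\alpha}(\bar e)^2\le\varrho^2-1.9h\alpha|e|_1^2.
\end{equation}
Given $c\in[-1,1]^m$, let $\bar y=P_iy$ with probability $h(1+c_i)\norm{a_i}^2$, and let $\bar y=y$ with the remaining probability. The mean of $\bar y-(I-hH)z$ is $\bar e-hM'(c\circ r)$. Its variance is at most $\E N_{\bar\alpha}(\bar y-y)^2$, which we bound by \eqref{equation-leverage}. Hence, the expectation of the left side of \eqref{equation-step} is at most
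\begin{equation}\label{equation-average}
N_{\bar\alpha}\big(\bar e-hM'(c\circ r)\big)^2+1.1h\alpha\sum_i(1+c_i)r_i^2.
\end{equation}
It suffices to find $c$ for which this is at most the right side of \eqref{equation-step}.

\emph{Case 1: $\norm{r}\le1.2|e|_1$.} Take $c=0$. By \eqref{equation-dissipation}, the quantity \eqref{equation-average} is at most $\varrho^2-0.3h\alpha|e|_1^2$. Since $|z|_1\le2.2|e|_1$, this is enough.

\emph{Case 2: $\norm{r-v}<\frac56\norm{r}$.} Then $v\neq0$, $\norm{v}/2\le\norm{r}\le6\norm{v}$ and $|e|_1\le5\norm{v}$. Also, $2r'v\ge\norm{v}^2+\frac{11}{36}\norm{r}^2\ge\norm{r}\norm{v}$. Let $g=MH^{-1}\bar e$ and $c_i=\sign(r_ig_i)$. The component of $g$ orthogonal to $ME[0,\Lambda]$ has norm at most $|\bar e|_1/\Lambda\le\alpha\norm{v}/4$. Moreover, $X^2\le\norm{g}^2+\bar\alpha\norm{g}|\bar e|_1$, so $\norm{g}\ge X-2.6\alpha\norm{v}$. Applying \eqref{equation-overlap} to the component of $g$ in $ME[0,\Lambda]$ gives
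\[
\sum_i|r_ig_i|\ge\norm{r}\big(\beta X-3.1\alpha\norm{v}\big)\ge\tfrac12\beta X\norm{v}-19\alpha\norm{v}^2.
\]
The first term of \eqref{equation-average} equals
\[
X^2-2h\sum_i|r_ig_i|-2h\bar\alpha(M\bar e)'(c\circ r)+h^2N_{\bar\alpha}\big(M'(c\circ r)\big)^2.
\]
Here, the third term is at most $61h\alpha\norm{v}^2$, and the fourth is at most $h^2(1+\bar\alpha F)\norm{r}^2\le4h\alpha\norm{v}^2$. The second term of \eqref{equation-average} is at most $80h\alpha\norm{v}^2$. Therefore, \eqref{equation-average} is at most
\[
X^2-h\beta X\norm{v}+190h\alpha\norm{v}^2.
\]
This is convex in $X\in[0,\varrho]$, and $\varrho\ge h\beta\norm{v}$, so it is largest at $X=\varrho$. There, it is at most $\varrho^2-10h\alpha\norm{v}^2$.
\end{proof}

Iterating the lemma turns a distance $\delta$ from a trajectory of the flow into a distance of order $\delta^2$. This gain will let us plant a seed that the error does not initially contain.

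\begin{lemma}\label{lemma-shadow}
Let $M$ be $(\beta,\Lambda)$-regular, $0<h\le1/(10F)$ and $0<\delta\le1/100$. Let $z\ne0$ and $z_k=(I-hH)^kz$, and suppose that
\[
N(y-z)\le\delta|z|_{-1},\qquad|z|_0\le\delta^3\sqrt\Lambda\,|z|_{-1},\qquad|z_k|_{-1}\le\tfrac12|z|_{-1}.
\]
Then some schedule of length at most $k$ has $N(Yy-z_k)\le3\cdot10^6\beta^{-1}\delta^2|z|_{-1}$.
\end{lemma}

\begin{proof}
Normalize $|z|_{-1}=1$, and let $\theta=10^4\delta^2\le1$. Let $\hat z$ be the component of $z$ in $E[0,\theta\Lambda/20]$. Then
\[
N(z-\hat z)^2\le\Big(\frac{20}{\theta\Lambda}+\frac{20}{\Lambda}\Big)|z|_0^2\le\delta^4.
\]
In particular, $N(y-\hat z)\le2\delta$. Define $\hat z_j=(I-hH)^j\hat z$ and
\[
\alpha_j=\max\Big\{\frac{20}{\Lambda},\ \theta h(j+1)\Big\},\qquad
\varrho_j^2=\max\Big\{\Big(\frac{200\theta}{\beta}\Big)^2,\ 4\delta^2-\frac h{20}\sum_{l<j}\alpha_l|\hat z_l|_1^2\Big\}.
\]
Then $\alpha_0=20/\Lambda$ and $\alpha_j\le\alpha_{j+1}\le\alpha_j+2h$. Since $(j+1)x(1-x)^j\le1$ on $[0,1]$, every $\lambda\le\theta\Lambda/20$ satisfies $\alpha_j\lambda(1-h\lambda)^j\le\theta$. Hence, $\alpha_j|\hat z_j|_1\le\theta$. By induction, Lemma \ref{lemma-step} gives iterates $y_j$, starting from $y_0=y$, with $N_{\alpha_j}(y_j-\hat z_j)\le\varrho_j$.

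We claim that $\varrho_k=200\theta/\beta$. For an eigenvalue $\lambda$, write $q=(1-h\lambda)^2$. The modes with $q^k>1/2$ contribute at most $2|z_k|_{-1}^2\le1/2$ to $|z|_{-1}^2$. So the modes with $q^k\le1/2$ contribute at least $0.49$ to $|\hat z|_{-1}^2$. For these modes, using $1-q\le2h\lambda$ and $k(1-q)\le\log(1/q^k)$,
\[
(h\lambda)^2\sum_{l<k}(l+1)q^l=(h\lambda)^2\,\frac{1-q^k\big(1+k(1-q)\big)}{(1-q)^2}\ge\frac{1-\log2}{8}>0.038.
\]
It follows that $\frac h{20}\sum_{l<k}\alpha_l|\hat z_l|_1^2\ge0.49\cdot0.038\,\theta/20>4\delta^2$, which proves the claim. Finally, $N\le N_{\alpha_k}$ and $N(z_k-\hat z_k)\le\delta^2$.
\end{proof}

Rescaling the rows of $M$ changes $H$, and hence the flow, but it does not change any $P_i$. The following definitions allow us to exploit this freedom. For $U\in\R^{m\times2}$, let $\Phi(U)$ be the quadratic Wasserstein distance between the empirical distribution of the rows of $\sqrt mU$ and the law of $(\xi,\zeta)$. The function $\Phi$ is $1$-Lipschitz in the Frobenius norm.

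\begin{definition}[Gaussian Subspace]
A subspace $S\subset\R^m$ of dimension at least two is $\tau$-Gaussian if $\Phi([u\ v])\le\tau$ for all orthonormal $u,v\in S$.
\end{definition}

Equivalently, a uniformly random index $\iota$ can be coupled with $(\xi,\zeta)$ so that $\sqrt m(u_\iota,v_\iota)$ is within $\tau$ of $(\xi,\zeta)$ in $L^2$. By the Cauchy--Schwarz inequality, every unit $u\in S$ then satisfies
\begin{equation}\label{equation-small-sets}
\norm{u_Z}\le(3p)^{1/4}+\tau\quad\text{whenever }|Z|\le pm.
\end{equation}

\begin{definition}[Mixed and Graded]
The matrix $M$ is $(\tau,\Lambda)$-mixed if \eqref{equation-leverage} holds and some $\tau$-Gaussian subspace $S$ contains either
\begin{enumerate}
\item[(a)] all eigenvectors of $MM'$ with eigenvalue in $[0,\Lambda]$; or
\item[(b)] the column space of $M$.
\end{enumerate}
It is $\Gamma$-graded if $\lambda_{j+1}\le\Gamma\lambda_j$ for all $j<d$.
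\end{definition}

Case (a) is meant for square matrices, and case (b) for tall ones. In both, $ME[0,\Lambda]\subset S$. We first check that a mixed matrix is regular under every bounded rescaling.

\begin{lemma}\label{lemma-regular}
For each $L\ge1$, there are $\beta,\tau_0,c_1\in(0,1)$ with the following property. If $M$ is $(\tau_0,\Lambda)$-mixed and $W$ is diagonal with entries in $[1/L,L]$, then $W^{1/2}M$ is $(\beta,c_1\Lambda)$-regular.
\end{lemma}

\begin{proof}
Fix $t\in(0,1/2)$ with $2L(15Lt)^{1/4}+t^2\le1/4$. Choose $\tau_0$ and $c_1$ with $2L\tau_0+\sqrt{Lc_1}\le t^2$. Since $H/L\preceq M'WM\preceq LH$ and $c_1\le1/L$, condition \eqref{equation-leverage} holds for $W^{1/2}M$ at level $c_1\Lambda$.

Let $x$ be a unit vector in the subspace appearing in \eqref{equation-overlap} for $W^{1/2}M$. In case (b), $W^{-1/2}x\in S$. In case (a), $\norm{M'W^{1/2}x}^2\le c_1\Lambda$, so $W^{1/2}x$ is within $\sqrt{c_1}$ of $S$. Either way, $x$ is within $\sqrt{Lc_1}$ of $W^{\pm1/2}s$ for some $s\in S$, and necessarily $1/(2\sqrt L)\le\norm{s}\le2\sqrt L$. Therefore, under a suitable coupling, $\sqrt mx_\iota$ is within $t^2$ in $L^2$ of $\vartheta\xi$, where $\vartheta$ is a random factor in $[1/(2L),2L]$. This has two consequences. First, the fraction of indices with $\sqrt m|x_i|<t$ is at most $4Lt+t^2$. Second, $\norm{x_Z}\le2L(3p)^{1/4}+t^2$ whenever $|Z|\le pm$.

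Now let $g$ and $v$ be two such unit vectors. Let $Z$ consist of the indices with $\sqrt m|g_i|<t$ or $\sqrt m|v_i|>1/t$. Then $|Z|\le5Ltm$, so $\norm{v_Z}\le1/4$. Outside $Z$, we have $|g_i|\ge t^2|v_i|$. If $r'v\ge\norm{r}/2$, it follows that
\[
\sum_i|r_ig_i|\ge t^2\sum_{i\notin Z}r_iv_i\ge\frac{t^2}{4}\norm{r}.\qedhere
\]
\end{proof}

Next, we show that a bounded rescaling can lower one eigenvalue while leaving the rest of the slow dynamics almost unchanged.

\begin{lemma}\label{lemma-lower}
For each $\gamma_0\ge1$, there are $L$ and $C$ with the following property. Let $M$ be $(\tau,\Lambda)$-mixed with $\tau\le1$, and let $\lambda_J\le\tau^2\Lambda$ and $1\le\gamma\le\gamma_0$. Let $\hat H$ be obtained from $H$ by changing the eigenvalue of $f_J$ to $\lambda_J/\gamma$. Then there is a diagonal $W$ with entries in $[1/L,L]$ such that, for $0<h\le1/(10LF)$, $z\in E[0,\lambda_J]$ and $k\ge0$,
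\begin{equation}
N\big((I-hM'WM)^kz-(I-h\hat H)^kz\big)\le C\tau(1+hk\lambda_J)|z|_{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Implied constants depend only on $\gamma_0$. Fix positive Lipschitz functions $\varphi_\pm$, constant outside a bounded interval, with
\[
\E\varphi_\pm(\xi)=1,\qquad\E[\varphi_+(\xi)\xi^2]\ge\gamma_0,\qquad\E[\varphi_-(\xi)\xi^2]\le1/\gamma_0.
\]
They are obtained by placing nearly all the weight at large, respectively small, values of $|\xi|$. Choose $L$ so that both take values in $[1/L,L]$. For each $t\in[1/\gamma_0,\gamma_0]$, some convex combination $\varphi$ of them has $\E[\varphi(\xi)\xi^2]=t$.

Let $u=Mf_J/\norm{Mf_J}\in S$ and $D_t=\diag(\varphi(\sqrt mu_i))$. Any unit $x\in S$ can be written as $p_1u+p_2v$ with $v\in S$ a unit vector orthogonal to $u$. The coupling for $(u,v)$ gives
\[
x'D_tx=\E\big[\varphi(\xi)(p_1\xi+p_2\zeta)^2\big]+O(\tau)=tp_1^2+p_2^2+O(\tau).
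\]
So, with $\Pi$ the orthogonal projection onto $S$,
\begin{equation}\label{equation-compression}
\norm{\Pi D_t\Pi-\Pi-(t-1)uu'}=O(\tau).
\end{equation}
Note also that $\hat H=M'(I+(1/\gamma-1)uu')M$.

We now choose $W$, and a linear map $R$ on $E[0,\lambda_J]$, such that $\tilde H=M'WM$ satisfies
\begin{equation}\label{equation-corrector}
|Rz|_{-1}=O(\tau)|z|_{-1},\qquad|\tilde H(z+Rz)-\hat Hz|_{-1}=O(\tau\lambda_J)|z|_{-1}.
\end{equation}
In case (b), take $W=D_{1/\gamma}$ and $R=0$. Then \eqref{equation-corrector} follows from \eqref{equation-compression} and $|z|_1\le\lambda_J|z|_{-1}$.

In case (a), take $W=D_\gamma^{-1}$, and let $q=(I+(1/\gamma-1)uu')Mz\in S$. Then $M'q=\hat Hz$ and $\norm{q}\le\lambda_J|z|_{-1}$. By \eqref{equation-compression}, $\Pi D_\gamma q=Mz+O(\tau\norm{q})$. The vector $(I-\Pi)D_\gamma q$ lies in $S^\perp\subset ME[\Lambda,\lambda_d]$, so we may define $Rz$ by $MRz=(I-\Pi)D_\gamma q$. It satisfies $|Rz|_{-1}\le L\norm{q}/\Lambda\le L\tau^2|z|_{-1}$. Moreover, $M(z+Rz)=D_\gamma q+O(\tau\norm{q})$. Multiplying by $M'W$ proves \eqref{equation-corrector}.

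Let $z_k=(I-h\hat H)^kz\in E[0,\lambda_J]$, $\tilde z_k=(I-h\tilde H)^kz$ and $e_k=\tilde z_k-(I+R)z_k$. Then $e_0=-Rz$ and
\[
e_{k+1}=(I-h\tilde H)e_k-h\big[\tilde H(I+R)z_k-\hat Hz_k-R\hat Hz_k\big].
\]
By \eqref{equation-corrector}, the bracket is $O(\tau\lambda_J)|z|_{-1}$ in the norm $|\cdot|_{-1}$. The powers of $I-h\tilde H$ are contractions in the $\tilde H^{-1}$-norm, so they are bounded by $L$ in $|\cdot|_{-1}$. Summing gives the required bound for $|\tilde z_k-z_k|_{-1}$. Finally, $|\tilde z_k-z_k|_0\le2|z|_0\le2\tau\sqrt\Lambda|z|_{-1}$.
\end{proof}

We can now move a slow error up the spectrum. It will matter that the cost depends on the lowest mode present in the error, which need not be $\lambda_1$.

\begin{proposition}\label{proposition-steer}
For each $\Gamma\ge1$, there are $\tau,c_*,C>0$ with the following property. Let $M$ be $\Gamma$-graded and $(\tau,\Lambda)$-mixed. Let $y\in E[\lambda_k,\lambda_d]$ satisfy $|y|_0^2\le c_*\Lambda|y|_{-1}^2$. Then, for each $\eps\in(0,1/2]$, some schedule of length at most
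\[
CF\Big(\frac1{\lambda_k}+\frac{\log(1/\eps)}{\Lambda}\Big)
\]
has $\norm{Yy}\le\eps\norm{y}$.
\end{proposition}

\begin{proof}
Take $L$ from Lemma \ref{lemma-lower} with $\gamma_0=64\Gamma$, take $\beta,\tau_0,c_1$ from Lemma \ref{lemma-regular}, and let $h=1/(10LF)$. We choose $\delta$ small in terms of $\Gamma$, then $\tau\le\tau_0$ small in terms of $\Gamma$ and $\delta$, and then $c_*=\tau^2/(100\Gamma)$. Implied constants depend only on $\Gamma$, and not on $\delta$ or $\tau$. Error terms for vectors are measured in $N$.

Let $W$ be diagonal with entries in $[1/L,L]$, and let $\tilde H=M'WM$. The matrix $W^{1/2}M$ has the same projections as $M$ and is $(\beta,c_1\Lambda)$-regular. Its norms are within a factor $O(1)$ of those of $M$. Hence, for small $\delta$ and $\tau$, Lemma \ref{lemma-shadow} gives the following.
\begin{enumerate}
\item[($*$)] Let $\delta\le\eta\le\delta^{2/3}$. Suppose that $\frac12\le|z|_{-1}\le2$, $|z|_0\le2\tau\sqrt\Lambda$ and $N(y-z)\le3\eta$, and that $(I-h\tilde H)^\ell$ at least halves the $\tilde H^{-1}$-norm of $z$. Then some schedule of length at most $\ell$ has $Yy=(I-h\tilde H)^\ell z+O(\eta^2)$.
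\end{enumerate}
Say that $y$ is \emph{$\eta$-aligned} with $z$ if $|z|_{-1}=1$ and $N(sy-z)\le\eta$ for some scalar $s$. By linearity, we may apply ($*$) to $sy$.

\emph{Sharpening.} Suppose that $y$ is $\delta^{2/3}$-aligned with $z\in E[\lambda,8\lambda]$, where $8\lambda\le\tau^2\Lambda$. Let $\ell=O(F/\lambda)$ be least with $(1-h\lambda)^\ell\le1/2$. Then $z_\ell=(I-hH)^\ell z$ satisfies $e^{-16}\le|z_\ell|_{-1}\le1/2$. By ($*$) with $W=I$, we can reach $sYy=z_\ell+O(\delta^{4/3})$. So $Yy$ is $\delta$-aligned with $z_\ell/|z_\ell|_{-1}$, and the scalar has at least doubled in modulus.

\emph{Entering a band.} Let $y\ne0$ be as in the statement, with $|y|_{-1}=1$, and put $\lambda=\lambda_k$. Note that $\lambda\le|y|_0^2\le c_*\Lambda$. Let $z=y\pm\delta f_k$, with the sign chosen so that the coefficient of $f_k$ has modulus at least $\delta$. Let $\ell$ be least with $(1-h\lambda)^\ell\le\delta^{1/4}$. In $\ell$ steps, the flow multiplies $f_k$ by at least $\delta^{1/4}/2$. It multiplies every mode above $8\lambda$ by at most $(1-h\lambda)^{8\ell}\le\delta^2$. By ($*$) with $W=I$, we can therefore reach
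\[
Yy=\check z+O(\delta^2),\qquad\check z\in E[\lambda,8\lambda],\qquad|\check z|_{-1}\ge\delta^{5/4}/2.
\]
Thus, $Yy$ is $O(\delta^{3/4})$-aligned with a vector in $E[\lambda,8\lambda]$, and sharpening makes it $\delta$-aligned with such a vector. This takes $O(F\log(1/\delta)/\lambda)$ steps.

\emph{Climbing.} Suppose that the current error $y$ is $\delta$-aligned with $z\in E[\lambda,8\lambda]$, where $\lambda\le c_*\Lambda$ is an eigenvalue. Since $8\lambda<\Lambda\le\lambda_d$ and $M$ is graded, there is an eigenvalue $\lambda_J\in(8\lambda,8\Gamma\lambda]$. Lower it to $\lambda/8$ by Lemma \ref{lemma-lower}, with $\gamma=8\lambda_J/\lambda\le\gamma_0$. Let $z^\sharp=z+\delta f_J$, and let $\ell$ be least with $(1-h\lambda/8)^\ell\le\delta^{1/4}$. As before,
\[
(I-h\hat H)^\ell z^\sharp=tf_J+O(\delta^2),\qquad\delta^{5/4}/2\le t\le\delta^{5/4}.
\]
Since $h\ell\lambda_J=O(\log(1/\delta))$ and $\tau$ is small, Lemma \ref{lemma-lower} shows that also $(I-h\tilde H)^\ell z^\sharp=tf_J+O(\delta^2)$. Now ($*$) applies to $sy$ and $z^\sharp$, with $\eta=\delta$, and gives $sYy=tf_J+O(\delta^2)$. After sharpening, the error is $\delta$-aligned with $f_J$. This also takes $O(F\log(1/\delta)/\lambda)$ steps.

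We replace $\lambda$ by $\lambda_J$ and climb again, for as long as $\lambda\le c_*\Lambda$. Since $\lambda$ grows by a factor of at least $8$ each time, the total length so far is $O(F\log(1/\delta)/\lambda_k)$.

\emph{Holding.} The error $y^{(0)}$ is now $\delta$-aligned with some $f_J$, where $c_*\Lambda<\lambda_J\le8\Gamma c_*\Lambda$. Sharpen repeatedly, at a cost of $O(F/(c_*\Lambda))$ steps each time. After $j$ repetitions, the error $y^{(j)}$ is still $\delta$-aligned with $f_J$, with a scalar $|s_j|\ge2^j|s_0|$. Alignment gives
\[
\norm{s_0y^{(0)}}\ge(1-\delta)\sqrt{\lambda_J},\qquad\norm{s_jy^{(j)}}\le\sqrt{\lambda_J}+\delta\sqrt{\Lambda/20}\le2\sqrt\Lambda.
\]
Hence, $\norm{y^{(j)}}\le4c_*^{-1/2}2^{-j}\norm{y^{(0)}}$. Since no projection increases the norm, the result follows.
\end{proof}

It remains to treat errors that are not slow, and to treat all errors with a single schedule.

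\begin{theorem}\label{theorem-main}
For each $\Gamma\ge1$, there are $\tau,C>0$ such that every $\Gamma$-graded, $(\tau,\Lambda)$-mixed matrix $M$ satisfies, for all $\eps\in(0,1/2]$,
\begin{align}
\Tad(\eps)&\le CF\Big(\frac1{\lambda_1}+\frac{\log(1/\eps)}{\Lambda}\Big),\label{equation-adaptive}\\
\Tfix(\eps)&\le CF\Big(\sum_{j=1}^d\frac1{\lambda_j}+\frac{d\log(d/\eps)}{\Lambda}\Big).\label{equation-fixed}
\end{align}
\end{theorem}

\begin{proof}
Take $\tau$ and $c_*$ from Proposition \ref{proposition-steer}. Call $y$ \emph{fast} if $|y|_0^2>c_*\Lambda|y|_{-1}^2$. Then $|y|_1^2\ge|y|_0^4/|y|_{-1}^2>c_*\Lambda|y|_0^2$, so some row satisfies
\begin{equation}\label{equation-greedy}
\frac{(a_i'y)^2}{\norm{a_i}^2}\ge\frac{c_*\Lambda}{F}\norm{y}^2.
\end{equation}
For \eqref{equation-adaptive}, use such rows while the error is fast. Within $\lceil2F\log(1/\eps)/(c_*\Lambda)\rceil$ steps, either the accuracy is reached or the error is no longer fast. In the latter case, apply Proposition \ref{proposition-steer} with $k=1$.

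For \eqref{equation-fixed}, let $\eps_1=\eps/\sqrt d$. We maintain a schedule with product $Y$ and a subspace $V$ of dimension $k$, starting from $Y=I$ and $V=\R^d$. While $k\ge1$, choose a unit $x\in V$ such that $y=Yx$ has no component along $f_1,\dots,f_{k-1}$. This is possible because only $k-1$ linear conditions are imposed. To \emph{retire} $x$ means to replace $V$ by $V\cap x^\perp$. There are three cases.
\begin{enumerate}
\item If $\norm{y}\le\eps_1$, retire $x$.
\item If $\norm{y}>\eps_1$ and $y$ is not fast, append the schedule of Proposition \ref{proposition-steer} for $y\in E[\lambda_k,\lambda_d]$ and accuracy $\eps_1$, and retire $x$.
\item If $\norm{y}>\eps_1$ and $y$ is fast, append a row satisfying \eqref{equation-greedy}, and choose $x$ afresh.
\end{enumerate}
The second case occurs at most once for each $k$, so its total cost is within \eqref{equation-fixed}.

To count the third case, let $B=\eps_1^2I+Y'Y$, and note that $\log\det B$ lies between $d\log\eps_1^2$ and $d\log(1+\eps_1^2)$. Appending row $i$ subtracts $pp'$ from $B$, where $p=Y'a_i/\norm{a_i}$. This changes $\log\det B$ by $\log(1-p'B^{-1}p)\le-p'B^{-1}p$, so it never increases. In the third case,
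\[
p'B^{-1}p\ge\frac{(p'x)^2}{x'Bx}=\frac{(a_i'y)^2/\norm{a_i}^2}{\eps_1^2+\norm{y}^2}\ge\frac{c_*\Lambda}{2F}.
\]
Therefore, this case occurs at most $2Fd\log(1+\eps_1^{-2})/(c_*\Lambda)$ times, and the construction terminates.

The retired vectors form an orthonormal basis. Each satisfies $\norm{Yx}\le\eps_1$ when it is retired, and hence also at the end. Thus, $\norm{Y}\le\norm{Y}_F\le\eps$.
\end{proof}

\section{Applications}
\label{section-applications}

We now verify the hypotheses of Theorem \ref{theorem-main} in three settings and show where its bounds are sharp. We use the standard facts on Gaussian concentration, nets, and extreme singular values of tall Gaussian matrices in \cite{vershynin2018}.

\subsection{Two Elementary Tools}

The first tool supplies lower bounds. Its first part is a form of the energy inequality known in adaptive filtering \cite{hassibi1996}.

\begin{lemma}\label{lemma-barrier}
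Suppose that $y\ne0$ and $|a_i'y|\le\rho\norm{a_i}\norm{y}$ for all $i$. Then every schedule of length $k$ has $\norm{Yy-y}\le\sqrt k\rho\norm{y}$, so $\Tad(\eps)\ge1/(4\rho^2)$. If $\rho^2\le1/2$, then also $\Tiid(\eps)\ge\log(1/\eps)/(2\rho^2)$.
\end{lemma}

\begin{proof}
The decomposition $P_ix-y=P_i(x-y)-(I-P_i)y$ is orthogonal. So each step increases the squared distance to $y$ by at most $\rho^2\norm{y}^2$. For any sampling distribution, $y'(\E P_i)y\ge(1-\rho^2)\norm{y}^2$. If $y_0$ is a top unit eigenvector of $\E P_i$, then $\E\norm{Yy_0}^2\ge\norm{\E Yy_0}^2\ge(1-\rho^2)^{2k}$.
\end{proof}

The second tool supplies mixing. Statements of this kind are familiar from projection pursuit \cite{diaconis1984,bickel2018}.

\begin{lemma}\label{lemma-haar}
For each $\tau\in(0,1)$, there is $c>0$ such that, for large $m$ and $2\le k\le cm$, a uniformly random $k$-dimensional subspace of $\R^m$ is $\tau$-Gaussian with probability at least $1-e^{-cm}$.
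\end{lemma}

\begin{proof}
Realize the subspace as $\clmn(G)$, where $G$ is an $m\times k$ standard Gaussian matrix. If $V\in\R^{k\times2}$ has orthonormal columns, then $GV$ is standard Gaussian, and $\E\Phi(GV/\sqrt m)\to0$ by the law of large numbers. By Gaussian concentration, $\Phi(GV/\sqrt m)\le\tau/4$ except with probability $e^{-m\tau^2/128}$, for large $m$. For small $c$, a union bound gives this simultaneously on a $\tau/8$-net of such $V$ in the Frobenius norm, of size $(C/\tau)^{2k}$. Also, $U=G(G'G)^{-1/2}$ satisfies $\norm{U-G/\sqrt m}\le\tau/8$ except with exponentially small probability. Every orthonormal pair in $\clmn(G)$ has the form $UV$, so the Lipschitz property of $\Phi$ finishes the proof.
\end{proof}

\subsection{Random Orthonormal Bases}

Suppose that the sketch vectors for a nonsingular system are the rows of a Haar distributed orthogonal matrix $Q$. Then $M=QM_0$, where $M_0$ is $A$ or $A'$.

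\begin{proposition}\label{proposition-basis}
For each $\Gamma$, there are $c,C>0$ such that the following holds for large $n$. Let $M_0\in\R^{n\times n}$ be nonsingular and $\Gamma$-graded, and let $\Lambda=\lambda_{\lfloor cn\rfloor+1}/2$. With probability at least $1-e^{-cn}$, the matrix $M=QM_0$ satisfies \eqref{equation-adaptive} and \eqref{equation-fixed}, and Lemma \ref{lemma-barrier} applies with $\rho^2=4\lambda_1/(n\Lambda)$.
\end{proposition}

\begin{proof}
Take $\tau\le1/4$ as in Theorem \ref{theorem-main}. The span $S$ of the left singular vectors for the $\lfloor cn\rfloor$ smallest singular values is uniformly distributed. By Lemma \ref{lemma-haar}, it is $\tau$-Gaussian with the stated probability, and it satisfies (a). By \eqref{equation-small-sets}, each coordinate vector has a projection onto $S$ of squared norm at most $1/2$ when $n$ is large. Hence, $\norm{a_i}^2=(MM')_{ii}\ge\Lambda$. Since $M$ is square, $|a_i|_{-1}=1$, and \eqref{equation-leverage} follows.

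For the last claim, let $u=Mf_1/\norm{Mf_1}\in S$ and $y=M^{-1}\sign(u)$. Then $|a_i'y|\le1$ and $\norm{y}\ge\norm{u}_1/\sqrt{\lambda_1}$. Moreover, $\norm{u}_1\ge\sqrt n(\E|\xi|-\tau)\ge\sqrt n/2$.
\end{proof}

For example, suppose that $\lambda_j\asymp j^p$ with $p>1$. Then $F/\Lambda\asymp n$, and both $F/\lambda_1$ and $F\sum_j1/\lambda_j$ have order $n^{p+1}$. Hence, $\Tfix(\eps)\asymp n^{p+1}$ throughout the range $\exp(-n^{p-1})\le\eps\le1/2$, whereas $\Tiid(\eps)\asymp n^{p+1}\log(1/\eps)$.

\subsection{Gaussian Systems}

A Gaussian matrix is already mixed, so no sketching is needed.

\begin{theorem}\label{theorem-gaussian}
For each $\eta>0$, there is $C$ such that the following holds for large $n$. Let $A\in\R^{n\times n}$ have independent standard normal entries, and consider the Kaczmarz method or coordinate descent. With probability at least $1-\eta$, for all $\eps\in(0,1/2]$,
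\begin{align*}
C^{-1}n^3\log(1/\eps)&\le\Tiid(\eps)\le Cn^3\log(1/\eps),\\
C^{-1}n^3&\le\Tfix(\eps)\le C\big(n^3+n^2\log(1/\eps)\big),\\
C^{-1}\Big(n^3+\frac{n\log(1/\eps)}{\log n}\Big)&\le\Tad(\eps)\le C\big(n^3+n\log(1/\eps)\big).
\end{align*}
\end{theorem}

\begin{proof}
In both cases, $M$ is standard Gaussian. We use the following known tail bounds, for $1\le j\le n$ and $t>1$, with absolute constants:
\[
\mathbb P\Big[\sqrt{\lambda_j}>\frac{C_0tj}{\sqrt n}\Big]\le e^{-c_0tj},\qquad
\mathbb P\Big[\sqrt{\lambda_j}<\frac{j}{t\sqrt n}\Big]\le\Big(\frac{C_0}t\Big)^j+e^{-c_0n}.
\]
The first is from \cite{wei2017}. The second is the bound of \cite{rudelson2009} for the smallest singular value of the first $n-j+1$ columns, combined with the Courant--Fischer theorem. See also \cite{szarek1991}. By a union bound, there is $K=K(\eta)$ such that, with probability at least $1-\eta/2$,
\[
\frac{j^2}{Kn}\le\lambda_j\le\frac{Kj^2}{n}\quad\text{for all }j.
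\]
Then $M$ is $4K^2$-graded. Since $M$ has the same law as $QM$ for an independent Haar matrix $Q$, Proposition \ref{proposition-basis} applies, with
\[
F\asymp n^2,\qquad\Lambda\asymp n,\qquad1/\lambda_1\asymp\sum_j1/\lambda_j\asymp n,\qquad\rho^2\asymp n^{-3}.
\]
Together with the bound $\Tiid(\eps)\le\lceil2F\log(1/\eps)/\lambda_1\rceil$ of \cite{strohmer2009}, this proves everything except the second term in the lower bound for $\Tad$.

For that term, let $\chi$ be the least absolute cosine of the angle between two distinct rows. Each such cosine is below $t$ with probability at most $t\sqrt n$. So $\chi\ge n^{-3}$ with probability at least $1-n^{-1/2}$. The projection $P_j$ maps $a_i^\perp$ onto $a_j^\perp$ and multiplies $(n-1)$-dimensional volume by at least $\chi$. Let $\omega_n$ be the volume of the unit ball in $\R^n$. For a schedule of length at most $k$, the set $\{y:\norm{y}\le1,\ \norm{Yy}\le\eps\}$ therefore has volume at most $2\omega_{n-1}\eps^{n-1}\chi^{-k}$. There are at most $(n+1)^k$ such schedules, and for $k=\Tad(\eps)$ these sets cover the ball. Since $\omega_{n-1}/\omega_n\le\sqrt n$, we obtain
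\[
k\log\frac{n+1}{\chi}\ge(n-1)\log\frac1\eps-\log(2\sqrt n).\qedhere
\]
\end{proof}

In particular, repeating the fixed schedule for $\eps=e^{-n}$ gives a periodic Kaczmarz method that needs $O(n^2)$ projections per digit in the long run. This is the order guaranteed for the accelerated method of \cite{lee2013}, reached here without momentum or relaxation.

\subsection{Gaussian Sketches of a Given System}

With a few times more sketch vectors than the rank, the level $\Lambda$ can be raised to the order of the mean eigenvalue. The adaptive cost per digit then no longer depends on the conditioning of $A$.

\begin{theorem}\label{theorem-sketch}
For each $\Gamma$, there are $K,C,c>0$ with the following property. Let $A$ have rank $d\ge2$ and nonzero singular values $\sigma_1\le\dots\le\sigma_d$ with $\sigma_{j+1}^2\le\Gamma\sigma_j^2$. Draw $m\ge Kd$ independent standard Gaussian sketch vectors, for either method in \eqref{equation-steps}. With probability at least $1-Ce^{-cm}$, for all $\eps\in(0,1/2]$,
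\begin{align*}
\Tad(\eps)&\le C\big(\norm{A}_F^2\norm{A^+}^2+d\log(1/\eps)\big),\\
\Tfix(\eps)&\le C\big(\norm{A}_F^2\norm{A^+}_F^2+d^2\log(d/\eps)\big).
\end{align*}
\end{theorem}

\begin{proof}
In a basis of singular vectors, $M=G\Sigma$, where $\Sigma=\diag(\sigma_j)$ and $G\in\R^{m\times d}$ is standard Gaussian with rows $g_i'$. Let $p>0$ be a small constant depending on $\Gamma$. Call row $i$ \emph{bad} if $\norm{g_i}^2>d/p$ or $\norm{\Sigma g_i}^2<p^2\norm{A}_F^2$. The first event has probability at most $p$. The second has probability at most $\sqrt e\,p$, by the bound $\E\exp(-s\norm{\Sigma g_i}^2/\norm{A}_F^2)\le(1+2s)^{-1/2}$ with $s=1/(2p^2)$. Hence, for $K$ large and with the stated probability, there are at most $4pm$ bad rows, $\clmn(G)$ is $p$-Gaussian, and $mI/2\preceq G'G\preceq2mI$.

Let $G_0$ be $G$ with its bad rows set to zero. It suffices to bound the complexities of $G_0\Sigma$. By \eqref{equation-small-sets}, setting the bad entries to zero moves any $x\in\clmn(G)$ by at most $\omega\norm{x}$, where $\omega=(12p)^{1/4}+p$. Thus, an orthonormal pair in $\clmn(G_0)$ is within $O(\omega)$ of a pair in $\clmn(G)$. The latter is within $O(\omega)$ of its polar factor, which is an orthonormal pair in $\clmn(G)$. So $\clmn(G_0)$ is $O(\omega)$-Gaussian, and (b) holds with the $\tau$ that Theorem \ref{theorem-main} requires for $8\Gamma$, once $p$ is small.

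Also, $G_0'G_0\succeq mI/4$. The matrix $H=\Sigma G_0'G_0\Sigma$ therefore satisfies $m\Sigma^2/4\preceq H\preceq2m\Sigma^2$, so $G_0\Sigma$ is $8\Gamma$-graded. Each remaining row has $|a_i|_{-1}^2\le4d/(pm)$ and $\norm{a_i}^2\ge p^2\norm{A}_F^2$. Hence, \eqref{equation-leverage} holds with $\Lambda=p^3m\norm{A}_F^2/(4d)$. Since $F\le2m\norm{A}_F^2$, we have $F/\Lambda\le8d/p^3$, and Theorem \ref{theorem-main} gives the result.
\end{proof}

The hypothesis allows singular values that grow or decay like any power of the index, or geometrically. In particular, it allows condition numbers exponential in $d$.

\subsection{The Model Problem}

Finally, we show that grading alone is not enough. Let $G$ be the $n\times n$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$, and write $G=MM'$ with $M$ square. Its eigenvalues have order $j^2/n^2$. By Proposition \ref{proposition-basis}, relaxation along a random orthonormal basis therefore obeys the upper bounds in Table \ref{table-gaussian}. Relaxation along the standard basis does not.

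\begin{proposition}
For Gauss--Seidel on $G$ with $n\ge3$, we have $\Tad(\eps)\ge cn^3\log(1/\eps)$ for all $\eps\in(0,1/2]$, where $c>0$ is absolute.
\end{proposition}

\begin{proof}
Write $y=M'x$. Step $i$ replaces $x_i$ by $(x_{i-1}+x_{i+1})/2$, where $x_0=x_{n+1}=0$. This linear map preserves the entrywise order, and it preserves concavity, that is, $Gx\ge0$. Start from $x=u$, where $u_i=\sin(\pi i/(n+1))$. Then $Gu=\lambda u$ with $\lambda\le\pi^2/(n+1)^2$, and $u'u=(n+1)/2$. So Lemma \ref{lemma-barrier} applies to $y_0=M'u$ with $\rho^2=\pi^2/(n+1)^3$.

After at most $k_0=\lfloor1/(4\rho^2)\rfloor$ steps, $y'y_0\ge\norm{y_0}^2/2$. Equivalently, $x'u\ge u'u/2$, which implies $\max_ix_i\ge1/4$. By concavity,
\[
x_i\ge\frac{\min\{i,n+1-i\}}{4(n+1)}\ge\frac{u_i}{4\pi}.
\]
By monotonicity, any schedule of length at most $jk_0$ leaves $x\ge(4\pi)^{-j}u$. Since $y'y_0=\lambda x'u$, it leaves $\norm{y}\ge(4\pi)^{-j}\norm{y_0}$. Together with $\Tad(\eps)\ge k_0$, this proves the claim.
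\end{proof}

\section{Conclusion}
\label{section-conclusion}

We asked how fast a row-action or column-action solver can be when only the order of its projections is adapted to the system. For mixed matrices with graded spectra, the smallest singular value enters the length of an initial phase and then leaves the rate of convergence, even if the order is fixed before the right-hand side is known. For square Gaussian systems, this determines the optimal fixed complexity up to a constant for all accuracies down to $e^{-n}$, and the optimal adaptive complexity up to a logarithm at every accuracy. We have not removed that logarithm, determined the best fixed order beyond accuracy $e^{-n}$, or optimized the constants, which are large. It also remains open whether a rule that is cheap to evaluate can capture part of the gain.

\begin{thebibliography}{99}

\bibitem{bickel2018}
P.~J. Bickel, G.~Kur, and B.~Nadler, \emph{Projection pursuit in high dimensions}, Proc. Natl. Acad. Sci. USA \textbf{115} (2018), 9151--9156.

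\bibitem{dai2014}
L.~Dai, M.~Soltanalian, and K.~Pelckmans, \emph{On the randomized Kaczmarz algorithm}, IEEE Signal Process. Lett. \textbf{21} (2014), 330--333.

\bibitem{diaconis1984}
P.~Diaconis and D.~Freedman, \emph{Asymptotics of graphical projection pursuit}, Ann. Statist. \textbf{12} (1984), 793--815.

\bibitem{gower2021}
R.~M. Gower, D.~Molitor, J.~Moorman, and D.~Needell, \emph{On adaptive sketch-and-project for solving linear systems}, SIAM J. Matrix Anal. Appl. \textbf{42} (2021), 954--989.

\bibitem{hassibi1996}
B.~Hassibi, A.~H. Sayed, and T.~Kailath, \emph{$H^\infty$ optimality of the LMS algorithm}, IEEE Trans. Signal Process. \textbf{44} (1996), 267--280.

\bibitem{jungers2017}
R.~M. Jungers and P.~Mason, \emph{On feedback stabilization of linear switched systems via switching signal control}, SIAM J. Control Optim. \textbf{55} (2017), 1179--1198.

\bibitem{krymskii2025}
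S.~Krymskii, A.~Logunov, and F.~Pagano, \emph{Eigenfunctions with double exponential rate of localization}, arXiv:2501.15354 (2025).

\bibitem{lee2013}
Y.~T. Lee and A.~Sidford, \emph{Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems}, Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013, pp.~147--156.

\bibitem{leventhal2010}
D.~Leventhal and A.~S. Lewis, \emph{Randomized methods for linear constraints: convergence rates and conditioning}, Math. Oper. Res. \textbf{35} (2010), 641--654.

\bibitem{miller1974}
K.~Miller, \emph{Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients}, Arch. Rational Mech. Anal. \textbf{54} (1974), 105--117.

\bibitem{nutini2016}
J.~Nutini, B.~Sepehry, I.~Laradji, M.~Schmidt, H.~Koepke, and A.~Virani, \emph{Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph}, arXiv:1612.07838 (2016).

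\bibitem{oswald2015}
P.~Oswald and W.~Zhou, \emph{Convergence analysis for Kaczmarz-type methods in a Hilbert space framework}, Linear Algebra Appl. \textbf{478} (2015), 131--161.

\bibitem{patel2021}
V.~Patel, M.~Jahangoshahi, and D.~A. Maldonado, \emph{Convergence of adaptive, randomized, iterative linear solvers}, arXiv:2104.04816 (2021).

\bibitem{patel2022}
V.~Patel, M.~Jahangoshahi, and D.~A. Maldonado, \emph{Randomized block adaptive linear system solvers}, arXiv:2204.01653 (2022).

\bibitem{plis1963}
A.~Pli\'s, \emph{On non-uniqueness in Cauchy problem for an elliptic second order differential equation}, Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys. \textbf{11} (1963), 95--100.

\bibitem{rowan2025}
K.~Rowan, \emph{Superexponential dissipation enhancement on $\mathbb T^d$}, arXiv:2509.02081 (2025).

\bibitem{rudelson2009}
M.~Rudelson and R.~Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.

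\bibitem{steinerberger2021}
S.~Steinerberger, \emph{Randomized Kaczmarz converges along small singular vectors}, SIAM J. Matrix Anal. Appl. \textbf{42} (2021), 608--615.

\bibitem{strohmer2009}
T.~Strohmer and R.~Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl. \textbf{15} (2009), 262--278.

\bibitem{szarek1991}
S.~J. Szarek, \emph{Condition numbers of random matrices}, J. Complexity \textbf{7} (1991), 131--149.

\bibitem{vershynin2018}
R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\bibitem{wei2017}
F.~Wei, \emph{Upper bound for intermediate singular values of random matrices}, J. Math. Anal. Appl. \textbf{445} (2017), 1530--1547.

\bibitem{yu2026}
R.~Yu and J.~Diakonikolas, \emph{Tight convergence bounds for the classical Kaczmarz method}, arXiv:2609.32034 (2026).

\end{thebibliography}

\end{document}
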